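# Rank Defects and Accuracy Limits in the Identification of LFT Structured Descriptor Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accuracy limits are derived for estimating the $m$ parameters of a stable descriptor system whose matrices depend on them through a linear fractional transformation. An existing error bound requires an auxiliary transfer function matrix to have full normal row rank. We show that the bound collapses when a single rank is missing. A single-input single-output system of order $5m-4$ is constructed in which every parameter value is globally identifiable. Under Gaussian noise, its worst-case mean square error from $N$ samples is at least of order $N^{-1/2^m}$, for every bounded input, sampling scheme and estimator. In general, accuracy at an identifiable interior parameter value is described by a Łojasiewicz exponent. Let $\alpha\le\beta$ be the rank defects of the two auxiliary transfer function matrices. The exponent equals $1$ if $\alpha=0$. Otherwise, the logarithm of its worst-case value is $\min\{m,\alpha(\beta+\sqrt m)\}$, up to a factor $O(\log(2\alpha m))$. For $\alpha=1$, unrestricted $\beta$, and parameter values that are also locally identifiable over the complex numbers, the worst case is exactly $2^m$. One multisine experiment attains the associated local rate without any rank condition.

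## I. Introduction

The matrices of a networked or physically modelled linear system often depend on its unknown parameters through a linear fractional transformation (LFT). Two known transfer function matrices (TFMs) then describe the access an experiment has to these parameters. The TFM $G_{zu}(s)$ carries the input to the parameter block, and $G_{yv}(s)$ carries the response of this block to the sensors. Their ranks are central to existing identifiability conditions [2], [3].

Zhou [1] estimates the parameters of such a descriptor system from slow and non-uniform samples of its steady-state response. The mean square error is bounded there by a multiple of $1/f_s(N)$, where $f_s(N)$ measures the excitation in $N$ samples. This requires $G_{zu}(s)$ to be of full normal row rank (FNRR), and [1] asks whether derivatives or tangential interpolations can remove the requirement. Zhou and Li [4] subsequently give a uniqueness condition and a rank constrained recovery method without it, and describe situations in which the recovery is robust. These results leave open how much accuracy can be guaranteed when the rank condition fails and only identifiability remains.

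Some obstacles to accurate identification are known. Sample complexity can be exponential in the state dimension [5], and pole estimation can be superpolynomially ill-conditioned [6]. In statistics, a singular information matrix slows the convergence rate itself [7], and rates are tied to moduli of continuity [8], [9]. The classical equations $\theta_{k+1}=\theta_k^d$, $\theta_m^d=0$ have Łojasiewicz exponent $d^m$ [10, Example 1]. Their direct LFT realization uses a new internal signal for each multiplication, so it says nothing about a small rank defect. Upper bounds on Łojasiewicz exponents are available for general polynomials [10], [11] and for rank constrained affine sets [12]. They grow exponentially with the number of variables or with the matrix size.

In this paper, the loss of accuracy is related to the two rank defects. The main results are as follows.

- One missing rank suffices for the exponent $2^m$, and for a sample complexity that is doubly exponential in the system order. The dynamics allow a single additional internal signal to perform all $m$ squarings.
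- The exponent $2^m$ is the largest possible with one missing rank, among parameter values that are locally identifiable over $\mathbb C$.
- For arbitrary defects $1\le\alpha\le\beta$, the logarithm of the worst exponent is $\min\{m,\alpha(\beta+\sqrt m)\}$ up to a logarithmic factor. The upper bound needs only real identifiability. It is independent of the system order and of the numbers of inputs and outputs.

The lower bounds are worst-case statements, which concern neighbourhoods of particular parameter values.

Section II formulates the problem. Section III bounds the exponent from above, and Section IV constructs the hard systems. Section V converts these results into estimation accuracies. Section VI gives an example and Section VII concludes. Proofs are collected in Appendix I, except for one construction that is treated in Appendix II.

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$, $\|\cdot\|_F$ have their usual meanings. Vertical stacking is written $\mathrm{col}\{\cdot\}$, and expectation is written $\mathbb E$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that may depend on the system and the reference parameter value, but not on the varying parameter or on $N$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The constant $C$, and constants hidden by $O(\cdot)$ in exponents, are absolute.

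## II. Problem Formulation and Preliminaries

As in [1], consider the system

$$E\dot x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x+D(\theta)u,\qquad \theta\in\Theta\subset\mathbb R^m .$$

It is obtained by closing the loop $v=P(\theta)z$, with $P(\theta)=\sum_{i=1}^m\theta_iP_i$, around a known regular descriptor system with inputs $(v,u)$ and outputs $(y,z)$. All matrices are real, and $m_x$, $m_z$, etc. denote signal dimensions. The resulting TFM is

$$H(s,\theta)=G_{yu}(s)+G_{yv}(s)P(\theta)[I-G_{zv}(s)P(\theta)]^{-1}G_{zu}(s).\tag{1}$$

**Assumption 1.** The set $\Theta$ is compact. For every $\theta\in\Theta$, the loop is well-posed and $\det(sE-A(\theta))\neq0$ whenever $\operatorname{Re}s\ge0$.

**Assumption 2.** The reference value $\theta_0$ is an interior point of $\Theta$, and no other $\theta\in\Theta$ has the same TFM.

We call $\theta_0$ *isolated over $\mathbb C$* if it is also an isolated solution of $H(\cdot,\theta)=H(\cdot,\theta_0)$ in $\mathbb C^m$.

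**Definition 1.** The rank defects of $G_{zu}$ and $G_{yv}$ are $m_z-\operatorname{rank}G_{zu}$ and $m_v-\operatorname{rank}G_{yv}$, where the ranks are normal ranks. The smaller defect is denoted by $\alpha$ and the larger by $\beta$.

For a set $S$ of $2m_x+1$ positive numbers, put

$$\rho(\theta)=\max_{s\in S}\|H(s,\theta)-H(s,\theta_0)\| .$$

Each entry of this difference is a polynomial in $s$ of degree at most $2m_x$, divided by $\det(sE-A(\theta))\det(sE-A(\theta_0))$. At any fixed point of the closed right half plane, the denominator is bounded and bounded away from zero on $\Theta$. By polynomial interpolation, $\rho$ changes only up to $\asymp$ if each entry is instead evaluated on any fixed finite set of at least $2m_x+1$ such points.

**Definition 2.** The *identification exponent* $\ell$ at $\theta_0$ is the least number such that $\|\theta-\theta_0\|^{\ell}\lesssim\rho(\theta)$ on $\Theta$.

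This Łojasiewicz exponent exists. Indeed, the minimum of $\rho$ on a small sphere of radius $t$ about $\theta_0$ is a positive semialgebraic function of $t$, and so is asymptotic to a multiple of a power of $t$. Away from $\theta_0$, the inequality follows from compactness. Since $\rho$ is locally Lipschitz, $\ell\ge1$.

The problem is to find how large $\ell$ can be for given $m$, $\alpha$ and $\beta$, and what this implies for estimation.

It is useful to locate the results of [1] first. Its Theorems 2 and 3 require full row rank of a regressor matrix with $m_um_\xi$ rows, where $m_\xi$ is the order of the input generator. The columns of this matrix depend linearly on the generator state, so its rank is at most $m_\xi$. Hence $m_u=1$, and the FNRR condition gives $m_z=1$. A single-input system with $m_z=2$ is therefore the first case beyond those theorems.

Two known results are needed.

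**Lemma 1** ([11]; [10, Theorem 2 and Remark 5]). Let $F$ be a real polynomial map on $\mathbb R^m$ of degree at most $d$, with an isolated real zero at $0$. Then $\|\vartheta\|^{e}\lesssim\|F(\vartheta)\|$ near $0$, with $e=((2d-1)^m+1)/2$. If the zero is isolated in $\mathbb C^m$, the same holds with $e=d^m$.

**Lemma 2** ([13, Theorem 14.16]). Let a subset of $\mathbb R^{2+k}$, $k\geq1$, be defined by polynomial equations and inequalities of degree at most $d$, where $d\ge2$. Its projection to $\mathbb R^2$ is a Boolean combination of sign conditions on finitely many nonzero polynomials of degree $d^{O(k)}$.

## III. Upper Bounds on the Identification Exponent

The degree of (1) in $\theta$ can be as large as the parameter block. The equations that determine $\theta_0$ can nevertheless be given a degree that depends on $\alpha$ only.

**Lemma 3.** Under Assumptions 1 and 2, there is a real polynomial map $F$ of degree at most $\alpha+1$ such that $\rho(\theta_0+\vartheta)\asymp\|F(\vartheta)\|$ for all small $\vartheta\in\mathbb C^m$.

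For $\alpha=0$ the equations are linear, as in the parametric step of [1].

To make use of the second defect, we need to determine a structured matrix from a few combinations of its rows and columns.

**Lemma 4.** Let $\mathcal M$ be a linear space of real matrices with dimension at most $m$. There are matrices $T_r$ and $T_l$ such that $M\mapsto(MT_r,T_lM)$ is injective on $\mathcal M$, and the number of columns of $T_r$ plus the number of rows of $T_l$ is at most $3\sqrt m$.

The proof uses the maximal rank argument for locally linearly dependent operators, which goes back to Amitsur; see [14].

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) $\ell\le((2\alpha+1)^m+1)/2$. In particular, $\ell=1$ if $\alpha=0$.

(b) If $\theta_0$ is isolated over $\mathbb C$, then $\ell\le(\alpha+1)^m$.

(c) If $\alpha\ge1$, then $\ell\le(2\alpha m)^{C\alpha(\beta+\sqrt m)}$.

The idea behind (c) is that fixing $3\alpha(\beta+\sqrt m)$ linear functions of $\theta$ makes enough of the equations linear, at all points $s$ simultaneously. The resulting linear system may be singular. It is then completed by derivative equations, in the spirit of deflation for singular zeros [15]. This reconstructs the remaining parameters approximately, by rational functions of low degree.

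## IV. Systems That Are Hard to Identify

The following definition lists the properties shared by all our examples.

**Definition 3.** A system is *$L$-hard* if the following conditions hold.

1. $E=I$, and Assumption 1 holds on $\Theta=\{\theta:\|\theta\|_1\le1/2\}$.
2. The map $\theta\mapsto H(\cdot,\theta)$ is injective on $\mathbb C^m$, and $H(\cdot,0)=0$.
3. For each $0<\tau\le1/8$, there is $\theta_\tau\in\Theta$ with $\tau\le\|\theta_\tau\|\le2\tau$ whose response from rest to any locally bounded input satisfies

$$\|y(t)\|\le\tfrac12(2\tau)^L\sup_{t'\le t}\|u(t')\|_\infty .\tag{2}$$

The peak gain bounds the TFM on $S$ up to a constant, so (2) gives $\rho(\theta_\tau)\lesssim\tau^L$ for $\theta_0=0$. An $L$-hard system therefore has $\ell\ge L$ at this point.

Put $w=1/(s+1)$ and $b(w)=\sum_{k=1}^m\theta_kw^{k-1}$. The basic example is

$$H(s,\theta)=\frac{b(w)b(-w)-\sum_{k=1}^{m-1}\theta_{k+1}w^{2k-2}}{1-w^{2m-1}b(-w)} .\tag{3}$$

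The product $b(w)b(-w)$ is Graeffe's classical root-squaring transform. Its odd coefficients cancel. Its $m$ even coefficients are $\pm\theta_k^2$ plus terms containing a later parameter. One multiplication of filters thus imitates the whole chain $\theta_{k+1}=\theta_k^2$, and the denominator restores global identifiability.

**Theorem 2.**

(a) For each $m\ge1$, the TFM (3) has a $2^m$-hard realization with $m_z=2$, $\alpha=1$ and $5m-4$ states. All entries of its known matrices lie in $\{0,\pm1\}$.

(b) For all positive integers $K,a,q$, there is a $2^{Kaq}$-hard system with at most $K(K+a-1)(2q-1)$ parameters, $\alpha=a$ and $\beta=(2q-2)K+qa$.

(c) For all $m\ge1$ and $d\ge2$, there is a $d^m$-hard single-input single-output system with $m$ parameters in which $G_{zu}$ has rank defect $\lfloor3(d-1)/2\rfloor$.

Theorem 1(b) and Theorem 2(c) immediately settle the order of growth when only one defect is restricted.

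**Corollary 1.** Consider systems that satisfy Assumptions 1 and 2, have $m$ parameters and smaller defect at most $\alpha$, where $\alpha\ge1$, and have $\theta_0$ isolated over $\mathbb C$. The supremum of $\ell$ over these systems lies between $\lfloor(2\alpha+4)/3\rfloor^m$ and $(\alpha+1)^m$. For $\alpha=1$, it is exactly $2^m$.

To restrict both defects, let $\ell^*(m,\alpha,\beta)$ be the supremum of $\ell$ under Assumptions 1 and 2, over systems with at most $m$ parameters whose smaller and larger defects are at most $\alpha$ and $\beta$.

**Corollary 2.** Let $m\geq1$, $1\le\alpha\le\beta$ and $\nu=\min\{m,\ \alpha(\beta+\sqrt m)\}$. Then

$$2^{\nu/7}\ \le\ \ell^*(m,\alpha,\beta)\ \le\ (2\alpha m)^{C\nu}.$$

The lower bound is realized by an $L$-hard system with $L\geq2^{\nu/7}$.

Sensors therefore improve the worst case even when neither full rank condition can be reached. For $\alpha=1$, reducing $\beta$ from order $m$ to order $\sqrt m$ reduces $\log\ell^*$ from order $m$ to $O(\sqrt m\log m)$. Further reduction gains at most a logarithmic factor, until one of the defects vanishes.

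## V. Attainable Estimation Accuracy

We first show that the exponent $\ell$ can be attained in one experiment of the kind used in [1].

Apply $m_x+1$ sinusoids of nonzero amplitude to each input channel, with all frequencies positive and distinct. Let $\xi(t)\in\mathbb R^{m_\xi}$ collect their sines and cosines. By [1, Corollary 1], the measurements have the form

$$y_m(t_k)=\Gamma(\theta)\xi(t_k)+y_t(t_k)+n(t_k),\qquad k=1,\dots,N,$$

where $y_t$ is the transient and $\Gamma(\theta)$ contains the tangential values of the TFM.

Let $\widehat\Gamma$ be the ordinary least squares estimate of $\Gamma(\theta)$. Let $\widehat\theta$ be a measurable minimizer of $\|\widehat\Gamma-\Gamma(\theta)\|_F$ over $\Theta$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let the sampling instants be deterministic. Assume that the noise has zero mean, is uncorrelated in time, and has covariance at most $\sigma^2I$. Assume also that $\sum_k\|y_t(t_k)\|^2\le\kappa_t$ for all $\theta\in\Theta$, and that $\sum_k\xi(t_k)\xi^T(t_k)\ge f_s(N)I>0$. Put $\kappa=m_ym_\xi\sigma^2+\kappa_t$. If the true value is $\theta_0$, then

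$$\mathbb E\|\widehat\theta-\theta_0\|^2\lesssim(\kappa/f_s(N))^{1/\ell}.$$

Moreover, the region $\{\theta\in\Theta:\|\widehat\Gamma-\Gamma(\theta)\|_F^2\le10\kappa/f_s(N)\}$ contains the true value with probability at least $0.9$, whatever that value is. Under $\theta_0$, its diameter is $\lesssim(\kappa/f_s(N))^{1/(2\ell)}$ with probability at least $0.9$. The implied constants may depend on the multisine.

Slow sampling is no obstacle. If $t_k=kT$ and the numbers $e^{\pm j\omega_iT}$ formed from the frequencies $\omega_i$ are distinct, then $N^{-1}\sum_k\xi(t_k)\xi^T(t_k)\to I/2$. Hence $f_s(N)$ can be taken proportional to $N$ for large $N$.

The converse allows any experiment that starts from rest.

**Theorem 4.** Let an $L$-hard system start from rest, and let its output be sampled $N$ times with independent $\mathcal N(0,\sigma^2I)$ noise. The input and sampling instants may depend on past measurements, subject to

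$$\sum_{k=1}^N\sup_{t\le t_k}\|u(t)\|_\infty^2\le\mathcal E .$$

Put $\tau=\frac12\min\{\frac14,(\sigma^2/\mathcal E)^{1/(2L)}\}$. Then every estimator satisfies

$$\max_{\theta\in\{0,\theta_\tau\}}\mathbb E_\theta\|\widehat\theta-\theta\|^2\ge3\tau^2/16 .$$

Every confidence region with coverage at least $0.9$ on $\Theta$ has diameter at least $\tau$ with probability at least $0.55$ when $\theta=0$.

Theorem 4 covers fast sampling, transients, growing inputs and generators with Jordan blocks. Estimated derivatives and tangential interpolations are functions of the samples. They therefore cannot restore the rate of [1] once the FNRR condition is dropped.

For (3) with $|u|\le1$, take $\mathcal E=N$. Theorems 3 and 4 then match: at $\theta=0$, the best order for the diameter of a valid confidence region is $N^{-1/2^{m+1}}$. In addition, a worst-case mean square error below $3/1024$ requires

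$$N>\sigma^2\,2^{2^{m+2}}.\tag{4}$$

## VI. A Numerical Example

For $m=3$, the numerator of (3) is

$$(\theta_1^2-\theta_2)+(2\theta_1\theta_3-\theta_2^2-\theta_3)w^2+\theta_3^2w^4 .$$

At $\theta=(\tau,\ \tau^2,\ -\tau^4/(1-2\tau))$, it reduces to $\tau^8w^4/(1-2\tau)^2$. With $\tau=0.1$, this parameter vector is more than $0.1$ away from the origin. Yet the two responses to any input bounded by $1$ differ by less than $2\times10^{-8}$.

For $m=5$, the realization has 21 states. Take $|u|\le1$ and $\sigma=10^{-3}$. By (4), the worst-case root mean square error remains above $0.05$ after $3\times10^{32}$ samples, although $\Theta$ has radius $1/2$.

## VII. Conclusions

The FNRR condition of [1] can be removed, but its convergence rate cannot in general be kept. One missing rank can raise the identification exponent from $1$ to $2^m$, which is the exact worst case at points isolated over $\mathbb C$. For general defects, $\min\{m,\alpha(\beta+\sqrt m)\}$ determines the logarithm of the worst exponent up to a logarithmic factor.

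Several issues are not settled here. They include this logarithmic factor, and the gap between $2^m$ and $(3^m+1)/2$ for $\alpha=1$ under real identifiability alone. The constants in Theorem 3 depend on $\theta_0$, so no matching uniform upper bound is claimed. Its estimator also requires a global minimization, whose computational cost has not been studied.

## Appendix I. Proofs of the Technical Results

**Proof of Lemma 3.** Transposing (1) exchanges the two defects, so we may assume that $G_{zu}$ has defect $\alpha$. Put $P_0=P(\theta_0)$ and $\Delta=P(\vartheta)$. The resolvent identity gives

$$H(s,\theta_0+\vartheta)-H(s,\theta_0)=G_l\Delta(I-G\Delta)^{-1}G_r,$$

where

$$G_l=G_{yv}(I-P_0G_{zv})^{-1},\qquad [\,G\ \ G_r\,]=(I-G_{zv}P_0)^{-1}[\,G_{zv}\ \ G_{zu}\,].$$

The normal ranks of $G_l$ and $G_r$ are $m_v-\beta$ and $m_z-\alpha$.

Permute the components of $v$ and $z$ so that maximal independent sets of columns of $G_l$ and rows of $G_r$ come first. Choose $S$ to avoid all poles, and all rank drops of these submatrices. For $s\in S$, the matrix $G_l(s)$ is then a full column rank matrix times $L_s=[\,I\ \ l_s\,]$. Similarly, $G_r(s)$ is $R_s=\mathrm{col}\{I,r_s\}$ times a full row rank matrix. It therefore suffices to study

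$$\Phi(G)=L_s\Delta(I-G\Delta)^{-1}R_s .$$

Let $L_0=[\,0\ \ I_\beta\,]$ and $R_0=\mathrm{col}\{0,I_\alpha\}$. The matrices $\mathrm{col}\{L_s,L_0\}$ and $[\,R_s\ \ R_0\,]$ are invertible. Hence

$$G(s)=R_sU+U'L_s+R_0g_sL_0$$

for some real matrices $U$, $U'$ and $g_s\in\mathbb R^{\alpha\times\beta}$. With $G'=G-R_sU$, we have

$$(I-G\Delta)(I-G'\Delta)^{-1}R_s=R_s[I-U\Delta(I-G'\Delta)^{-1}R_s].$$

Multiplying on the left by $L_s\Delta(I-G\Delta)^{-1}$ gives $\Phi(G')=\Phi(G)[I+O(\|\Delta\|)]$. The transposed argument removes $U'L_s$. Thus $\|\Phi(G)\|\asymp\|\Phi(R_0g_sL_0)\|$ for small $\vartheta$.

Partition $\Delta$ into blocks $\Delta_{ij}$, with $\Delta_{22}=L_0\Delta R_0$ of size $\beta\times\alpha$. Put

$$d_s=\det(I_\alpha-g_s\Delta_{22}),\qquad\gamma_s=(I_\alpha-g_s\Delta_{22})^{-1}g_s .$$

Since $(I-R_0g_sL_0\Delta)^{-1}=I+R_0\gamma_sL_0\Delta$, the product $d_s\Phi(R_0g_sL_0)$ equals

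$$F_s(\vartheta)=d_s\big[L_s\Delta R_s+(\Delta_{12}+l_s\Delta_{22})\gamma_s(\Delta_{21}+\Delta_{22}r_s)\big].\tag{A1}$$

For $\alpha=0$, this is linear. For $\alpha\geq1$, the polynomials $d_s$ and $d_s\gamma_s$ have degrees at most $\alpha$ and $\alpha-1$, so $F_s$ has degree at most $\alpha+1$. As $d_s=1$ at $\vartheta=0$, the map $F=(F_s)_{s\in S}$ has the required properties. ◇

**Proof of Lemma 4.** Start with $\mathcal M_0=\mathcal M$. Recursively choose a vector $t_i$ that maximizes $n_i=\dim(\mathcal M_{i-1}t_i)$, and set $\mathcal M_i=\{M\in\mathcal M_{i-1}:Mt_i=0\}$. Since $\sum_in_i\le m$, some $i\le\lceil\sqrt m\rceil$ has $n_i\le\sqrt m$.

We claim that every $M\in\mathcal M_i$ has its range in $\mathcal M_{i-1}t_i$. Suppose that $Mt'$ lies outside this space. Choose $M_1,\dots,M_{n_i}\in\mathcal M_{i-1}$ such that the vectors $M_jt_i$ are independent. For small $c\ne0$, the vectors $M_j(t_i+ct')$ and $c^{-1}M(t_i+ct')=Mt'$ are then independent. This contradicts the maximality of $n_i$.

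Take $T_r=[\,t_1\ \cdots\ t_i\,]$, and let $T_l$ have $n_i$ rows and be injective on $\mathcal M_{i-1}t_i$. Then $MT_r=0$ and $T_lM=0$ imply $M=0$, and $i+n_i\le3\sqrt m$. ◇

**Proof of Theorem 1.** Parts (a) and (b) follow from Lemmas 1 and 3. For (c), we use the map (A1) and consider small real $\vartheta\ne0$.

*Step 1: Selecting linear equations.* Let $\mathcal W$ be the space of $\zeta\in\mathbb R^m$ for which $V=P(\zeta)$ has $V_{22}=0$. For $\zeta\in\mathcal W$, expansion of (A1) gives

$$F_s(\vartheta+\zeta)=F_s(\vartheta)+d_sM_s(\zeta)+d_sV_{12}\gamma_sV_{21},\tag{A2}$$

$$M_s(\zeta)=V_{11}+\lambda_sV_{21}+V_{12}\mu_s .$$

Here $\lambda_s=l_s+(\Delta_{12}+l_s\Delta_{22})\gamma_s$ and $\mu_s=r_s+\gamma_s(\Delta_{21}+\Delta_{22}r_s)$, with all coefficients evaluated at $\vartheta$. Fix $s_0\in S$ and make two selections.

First, Lemma 4 gives $(T_r,T_l)$ such that

$$\|M\|\lesssim\|MT_r\|+\|T_lM\|\qquad\text{for all }M\in M_{s_0}(\mathcal W).\tag{A3}$$

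Such an inequality persists, with twice the constant, on all nearby subspaces of the same dimension. The Grassmannians are compact. Hence $(T_r,T_l)$ can be taken from a fixed finite list, with a constant independent of $\vartheta$.

Second, the rows of all the matrices $\lambda_s-\lambda_{s_0}$ lie in $\mathbb R^\beta$. Select among them a basis of their span that has maximal volume. By Cramer's rule, every other row is a combination of the selected rows with coefficients of modulus at most $1$. Let $\mathcal I$ be the set of their row indices, so that $|\mathcal I|\le\beta$. The same selection among the columns of the matrices $\mu_s-\mu_{s_0}$ gives a set $\mathcal J$ of at most $\alpha$ column indices.

Define $\mathcal V\subset\mathcal W$ by the following conditions:

- the rows $\mathcal I$ of $V_{12}$ and the columns $\mathcal J$ of $V_{21}$ vanish;
- $T_lV_{12}=0$ and $g_{s_0}V_{21}T_r=0$.

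Together with $V_{22}=0$, these are at most $3\alpha\beta+3\alpha\sqrt m$ scalar conditions. The codimension $k$ of $\mathcal V$ in $\mathbb R^m$ therefore satisfies

$$k\le3\alpha(\beta+\sqrt m).\tag{A4}$$

Let $\mathcal T$ be the linear map that extracts the rows $\mathcal I$ and columns $\mathcal J$ of every $F_s$, together with $T_lF_{s_0}$ and $F_{s_0}T_r$. For $\zeta\in\mathcal V$, it annihilates the quadratic term of (A2), whatever the base point. Thus $\mathcal TF$ is affine on every coset of $\mathcal V$.

Let $J$ be the derivative of $F$ at $\vartheta$, restricted to $\mathcal V$. We claim that

$$\|J\zeta\|\lesssim\|\mathcal TJ\zeta\|\qquad\text{for all }\zeta\in\mathcal V.\tag{A5}$$

Write $e=\|\mathcal TJ\zeta\|$, and recall that each $d_s$ is close to $1$. By (A3), $\|M_{s_0}(\zeta)\|\lesssim e$. Next,

$$M_s(\zeta)-M_{s_0}(\zeta)=(\lambda_s-\lambda_{s_0})V_{21}+V_{12}(\mu_s-\mu_{s_0}).$$

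In the rows $\mathcal I$, the left side is $O(e)$ and the last term vanishes. So these rows of $(\lambda_s-\lambda_{s_0})V_{21}$ are $O(e)$ for every $s$. By the choice of $\mathcal I$, all its rows are $O(e)$. The columns $\mathcal J$ bound $V_{12}(\mu_s-\mu_{s_0})$ in the same way. This proves (A5).

Only finitely many pairs $(\mathcal V,\mathcal T)$ occur. It therefore suffices to fix one pair, and to treat those $\vartheta$ for which it was selected.

*Step 2: Second-order nondegeneracy.* Use orthonormal coordinates $\vartheta=(\phi,\psi)$, with $\phi\in\mathbb R^k$ and $\psi\in\mathcal V$. By Step 1,

$$\mathcal TF=W(\phi)\psi+c(\phi),\qquad J(\phi,\psi+\zeta)=J(\phi,\psi)+2Q_\phi(\zeta,\cdot).$$

Here $W=\mathcal TJ$, and $Q_\phi$ is the symmetric bilinear map given by the last term of (A2).

If a nonzero $\zeta\in\mathcal V$ satisfied $J(0)\zeta=0$ and $Q_0(\zeta,\zeta)=0$, then $F$ would vanish on the line through $\zeta$. This contradicts Assumption 2. By compactness and continuity, for small $\vartheta$ and unit vectors $\zeta\in\mathcal V$,

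$$\|J\zeta\|+\|Q_\phi(\zeta,\zeta)\|\gtrsim1 .\tag{A6}$$

*Step 3: Rational reconstruction.* Put $\varepsilon=\|F(\vartheta)\|\in(0,1]$ and $\Omega=\varepsilon(\varepsilon I+W^TW)^{-1}$. A singular value decomposition of $W$ gives

$$\|W\Omega\|\le\tfrac12\sqrt\varepsilon,\qquad\|\zeta-\Omega\zeta\|\le\|W\zeta\|/(2\sqrt\varepsilon).\tag{A7}$$

Consider the quadratic function

$$\Psi(\psi')=\varepsilon^{-1}\|W(\phi)\psi'+c(\phi)\|^2+\|J(\phi,\psi')\Omega\|_F^2 .$$

Its coefficients depend on $(\phi,\varepsilon)$ only. By (A5) and (A7), $\Psi(\psi)\lesssim\varepsilon$. Its homogeneous quadratic part is

$$\Psi_2(\zeta)=\varepsilon^{-1}\|W\zeta\|^2+4\|Q_\phi(\zeta,\Omega\,\cdot)\|_F^2 .$$

Let $\zeta$ be a unit vector, and put $\delta=\Psi_2(\zeta)^{1/2}$. Then $\|W\zeta\|\le\delta\sqrt\varepsilon$. It follows from (A5) that $\|J\zeta\|\lesssim\delta$, and from (A7) that $\|\zeta-\Omega\zeta\|\le\delta/2$. Consequently,

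$$\|Q_\phi(\zeta,\zeta)\|\le\|Q_\phi(\zeta,\Omega\zeta)\|+\|Q_\phi(\zeta,\zeta-\Omega\zeta)\|\lesssim\delta .$$

Now (A6) gives $\delta\gtrsim1$, so $\Psi_2$ is uniformly positive definite.

Hence $\Psi$ has a unique minimizer $\widehat\psi$, and $\Psi_2(\psi-\widehat\psi)=\Psi(\psi)-\Psi(\widehat\psi)\lesssim\varepsilon$. The point $\widehat\vartheta=(\phi,\widehat\psi)$ therefore satisfies

$$\|\vartheta-\widehat\vartheta\|\lesssim\sqrt\varepsilon,\qquad\|F(\widehat\vartheta)\|\lesssim\sqrt\varepsilon .\tag{A8}$$

The entries of $W$ and $J$ have degree at most $\alpha$, and those of $c$ have degree at most $\alpha+1$. Thus $\varepsilon\det(\varepsilon I+W^TW)^2\,\Psi$ is a polynomial in $(\phi,\varepsilon,\psi')$ of degree at most $4\alpha m+2\alpha+2\le8\alpha m$.

Apply Cramer's rule to its normal equations. This gives $\widehat\vartheta=\mathcal R(\phi,\varepsilon)$ for a fixed rational map $\mathcal R$, whose numerators and common denominator have degree at most $8\alpha m^2+1$. The denominator is nonzero at the points considered. If $\mathcal V=\{0\}$, we simply take $\mathcal R(\phi,\varepsilon)=\phi$.

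*Step 4: Elimination.* Let $\mathcal S\subset\mathbb R^2$ consist of the pairs $(\|\mathcal R\|^2,\|F\circ\mathcal R\|^2)$, evaluated at all points of $\mathbb R^{k+1}$ where the denominator is nonzero. After denominators are cleared, the defining conditions have degree at most $(2\alpha m)^6$. By Lemma 2, $\mathcal S$ is described by the signs of finitely many nonzero polynomials of degree at most $D=(2\alpha m)^{O(k+1)}$.

For small $t>0$ at which the slice of $\mathcal S$ is nonempty, let $\chi(t)=\inf\{t':(t,t')\in\mathcal S\}$. Then $0<\chi(t)\le1$, because $F$ is small and has no zero on the sphere of radius $\sqrt t$.

The point $(t,\chi(t))$ lies on the boundary of $\mathcal S$, so one of the describing polynomials vanishes there. After removing powers of $t'$, write that polynomial as $p_0(t)+t'p_1(t,t')$ with $p_0\not\equiv0$. It follows that $\chi(t)\gtrsim|p_0(t)|\gtrsim t^D$.

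Therefore $\|\widehat\vartheta\|^D\lesssim\|F(\widehat\vartheta)\|$. With (A8), this gives $\|\vartheta\|\lesssim\varepsilon^{1/(2D)}$. Hence $\ell\le2D$, and (A4) proves (c). ◇

The constructions use the following perturbed form of the classical chain.

**Lemma 5.** Let $d\ge2$, and let $\varphi_k(\eta)=\pm\eta_k^d+r_k(\eta)$, $1\le k\le n$, be real polynomials on $\mathbb R^n$. Assume that $r_n=0$ and that

$$|r_k(\eta)|\le d\|\eta\|_1^{d-1}\max_{j>k}|\eta_j|\qquad(k<n).$$

For each $0<\tau\le1/8$, there is an $\eta$ such that

$$\eta_1=\tau,\qquad\|\eta\|_1\le\tfrac43\tau,\qquad\eta_{k+1}=\varphi_k(\eta)\ \ (k<n),\qquad|\varphi_n(\eta)|\le\tfrac14(2\tau)^{d^n}.$$

**Proof.** Put $\tau_1=\tau$ and $\tau_{k+1}=2\tau_k^d$, so that $\tau_{k+1}\le\tau_k/4$. On the box $\{\eta_1=\tau,\ |\eta_k|\le\tau_k\}$, we have $\|\eta\|_1\le4\tau/3\le1/6$. Hence

$$|\varphi_k|\le(\tfrac12+d\,6^{1-d})\tau_{k+1}\le\tau_{k+1}.$$

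The map $\eta\mapsto(\tau,\varphi_1,\dots,\varphi_{n-1})$ sends the box into itself, and has a fixed point by Brouwer's theorem. Finally, $|\varphi_n|\le\tau_{n+1}/2$ and $2\tau_{k+1}\le(2\tau_k)^d$, which gives the last bound. ◇

**Proof of Theorem 2(a) and (b).**

*The polynomial matrix.* Take $n=Kaq$ parameters $\eta_{p,i,l}$, with $0\le p<q$, $1\le i\le K$ and $0\le l<a$. Number them $\eta_1,\dots,\eta_n$ in the lexicographic order of $(p,i,l)$. Variables with an index out of range are zero. Define a $K\times a$ matrix $X$ and an $a\times(K+a-1)$ matrix $Y$ by

$$X_{il}=\sum_p\eta_{p,i,l}w^p,\qquad Y_{lj}=\sum_p\eta_{p,j-l,l}(-w)^p .$$

Each variable occurs exactly once in $X$ and once in $Y$.

If $(p,i,l)$ has number $k$, let $\varphi_k$ be the coefficient of $w^{2p}$ in the entry $(i,i+l)$ of $XY$. Thus

$$\varphi_k=\sum_{p',l'}(-1)^{p'}\,\eta_{p',i,l'}\,\eta_{2p-p',\,i+l-l',\,l'} .$$

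The term $(p',l')=(p,l)$ is $\pm\eta_k^2$. Every other term contains a later variable:

- the first factor is later if $p'>p$, or if $p'=p$ and $l'>l$;
- the second factor is later if $p'<p$, or if $p'=p$ and $l'<l$.

Each variable occurs at most once as a first factor and at most once as a second factor. Lemma 5 therefore applies with $d=2$.

Define a polynomial matrix $Z$ of the same size as $XY$, coefficient by coefficient. At the position of $\varphi_k$, put $\eta_{k+1}$, with $\eta_{n+1}=0$. These $n$ positions are distinct. At any other position, put a new parameter if the coefficient of $XY$ is not identically zero, and put zero otherwise.

Let $\theta$ collect $\eta$ and the new parameters. Its dimension is at most the number of positions, which is $K(K+a-1)(2q-1)$. Put $F=XY-Z$.

If $F=0$ for a complex $\theta$, then $\varphi_n=\pm\eta_n^2$ gives $\eta_n=0$. Downward induction gives $\eta=0$, and then $Z=0$ gives $\theta=0$.

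*Realization.* Put $h_1=\mathrm{col}\{w^{(2q-1)j}\}_{j=1}^{K+a-1}$ and $h_2=\mathrm{col}\{w^{ql}\}_{l=0}^{a-1}$. Let $X_p,Y_p,Z_p$ be the coefficients of $w^p$ in $X,Y,Z$. With $z=\mathrm{col}\{z_1,z_2\}$, define $v=P(\theta)z$ by

$$v'_p=X_pz_2-Z_pz_1\quad(0\le p\le2q-2),\qquad v''_p=Y_pz_1\quad(0\le p<q).$$

This is linear in $\theta$. Let the known system be

$$y=\sum_pw^pv'_p,\qquad z_2=\sum_pw^pv''_p,\qquad z_1=u+h_1h_2^Tz_2,\tag{A9}$$

realized by chains of the lag $w$.

Then $G_{zu}=\mathrm{col}\{I,0\}$ has defect $a$. Also, $G_{yv}$ has rank $K$ and $m_v=(2q-1)K+qa$, so its defect is $(2q-2)K+qa$. Closing the loop gives $z_2=Yz_1$ and $y=Fz_1$, and hence

$$H=F+Fh_1\pi,\qquad\pi=\frac{h_2^TY}{1-h_2^TYh_1}.\tag{A10}$$

*Stability.* We have $\det(I-G_{zv}P)=1-h_2^TYh_1$. This equals $1$ at $s=\infty$, so the loop is well-posed. The characteristic polynomial is $(s+1)^{m_x}(1-h_2^TYh_1)$. For $\operatorname{Re}s\ge0$ and $\theta\in\Theta$, we have $|w|\le1$ and so $|h_2^TYh_1|\le\|\eta\|_1\le1/2$. Assumption 1 follows.

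*Identifiability.* The matrix $F$ has degree at most $2q-2$ in $w$, while $h_1$ is divisible by $w^{2q-1}$. The Taylor series of (A10) in $w$ therefore determines $F$. If $F=0$, then $\theta=0$.

If $F\neq0$, then $Fh_1\ne0$, since the columns of $F$ are shifted to disjoint ranges of powers. So $H$ determines $\pi$, and with it $h_2^TY=\pi/(1+\pi h_1)$. The rows of $Y$ also occupy disjoint ranges of powers in $h_2^TY$. Thus $H$ determines $Y$, then $\eta$, and finally $Z=XY-F$. This proves injectivity over $\mathbb C$.

*Small response.* Take $\eta$ from Lemma 5, and set each new parameter equal to the corresponding coefficient of $XY$. The resulting vector $\theta_\tau$ satisfies

$$\tau\le\|\theta_\tau\|\le\|\theta_\tau\|_1\le\|\eta\|_1+\|\eta\|_1^2\le2\tau .$$

All coefficients of $F$ now vanish, except possibly $\varphi_n$. Each filter $w^p$ has peak gain $1$. From $z_1=u+h_1h_2^TYz_1$, we get $\sup\|z_1\|_\infty\le2\sup\|u\|_\infty$ on every interval $[0,t]$. Hence $\|y(t)\|\le2|\varphi_n|\sup_{t'\le t}\|u(t')\|_\infty$, which gives (2) with $L=2^n$. This proves (b).

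For (a), take $K=a=1$ and $q=m$. The odd coefficients of $XY=b(w)b(-w)$ vanish identically, so no new parameters are introduced, and (A10) becomes (3). By Horner's rule, the three equations of (A9) use $2m-2$, $m-1$ and $2m-1$ lags. These add up to $5m-4$ states, and all coefficients are $0$ or $\pm1$. ◇

**Proof of Corollary 2.** The upper bound follows from Theorem 1(a) and (c), since $2\alpha+1\le(2\alpha m)^2$.

For the lower bound, we find an admissible triple $(K,a,q)$ in Theorem 2(b) with $Kaq\ge\nu/7$. Let $K_0$ be the largest integer with $K_0(2K_0-1)\le m$. Then $K_0\geq1$ and $m<(K_0+1)(2K_0+1)\le6K_0^2$. If $\alpha\ge K_0$, the triple $(K_0,K_0,1)$ is admissible and has product greater than $m/6$.

Now let $\alpha<K_0$. The triple $(K_0,\alpha,1)$ is admissible and has product $n_1>\alpha\sqrt{m/6}$. Next, take the largest $q\ge1$ with

$$(3q-2)\alpha\le\beta,\qquad\alpha(2\alpha-1)(2q-1)\le m .$$

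The triple $(\alpha,\alpha,q)$ is admissible and has product $n_2=\alpha^2q$. One of the two inequalities fails for $q+1$, so either $m<6n_2$ or $\alpha\beta<4n_2$. In the first case we are done. In the second,

$$\nu\le4n_2+\sqrt6\,n_1\le7\max\{n_1,n_2\}.\qquad◇$$

**Proof of Theorem 3.** Let $U=[\,\xi(t_1)\ \cdots\ \xi(t_N)\,]$, and let $\theta$ be the true value. The error $\widehat\Gamma-\Gamma(\theta)$ is the matrix of transient and noise samples multiplied by $U^T(UU^T)^{-1}$. Therefore

$$\mathbb E\|\widehat\Gamma-\Gamma(\theta)\|_F^2\le\kappa_t/f_s(N)+m_y\sigma^2\operatorname{tr}(UU^T)^{-1}\le\kappa/f_s(N).$$

Up to a fixed invertible linear map, $\Gamma$ lists the values of each column of $H$ at $2m_x+2$ points of the imaginary axis. By the observation preceding Definition 2, for all $\theta'\in\Theta$,

$$\|\theta'-\theta_0\|^\ell\lesssim\|\Gamma(\theta')-\Gamma(\theta_0)\|_F .\tag{A11}$$

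The definition of $\widehat\theta$ gives $\|\Gamma(\widehat\theta)-\Gamma(\theta_0)\|_F\le2\|\widehat\Gamma-\Gamma(\theta_0)\|_F$. The first claim follows from (A11) and Jensen's inequality, as $\ell\ge1$.

Markov's inequality gives the coverage probability. When the region contains $\theta_0$, each of its points satisfies $\|\Gamma(\theta')-\Gamma(\theta_0)\|_F^2\le40\kappa/f_s(N)$. The diameter bound then follows from (A11). ◇

**Proof of Theorem 4.** We use Le Cam's two-point method [16]. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the data under $0$ and $\theta_\tau$. Given the past, the input and the next sampling instant are chosen by the same rule under both laws. The next measurement is Gaussian, with mean zero under $\mathbb P_0$ and with a mean bounded by (2) under $\mathbb P_1$. The chain rule for relative entropy gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{(2\tau)^{2L}\mathcal E}{8\sigma^2}\le\frac18 .$$

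By Pinsker's inequality, the total variation distance is at most $1/4$.

For any estimate, $\|\widehat\theta\|^2+\|\widehat\theta-\theta_\tau\|^2\ge\tau^2/2$. Integrating against the minimum of the two densities shows that the two risks add up to at least $3\tau^2/8$. This proves the first claim.

Under $\mathbb P_0$, a valid region contains $0$ with probability at least $0.9$, and contains $\theta_\tau$ with probability at least $0.9-1/4$. It therefore contains both with probability at least $0.55$. ◇

## Appendix II. The Higher Degree Case

This appendix proves Theorem 2(c). Let $\omega$ be a primitive $d$-th root of unity. The product $\prod_{i=0}^{d-1}b(\omega^iw)$ is invariant under $w\mapsto\omega w$ and under conjugation of its coefficients. It therefore has the form

$$\prod_{i=0}^{d-1}b(\omega^iw)=\sum_{k=1}^m\varphi_k(\theta)w^{d(k-1)},$$

with real polynomials $\varphi_k$.

Each $\varphi_k$ is a sum of products $\theta_{k_0}\cdots\theta_{k_{d-1}}$ with coefficients of modulus $1$, taken over index tuples whose mean is $k$. The constant tuple contributes $\pm\theta_k^d$. Every other tuple contains an index larger than $k$. Hence Lemma 5 applies with $\eta=\theta$ and $n=m$. Define

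$$F=\prod_{i=0}^{d-1}b(\omega^iw)-\sum_{k=1}^{m-1}\theta_{k+1}w^{d(k-1)},\qquad z_1=u+w^{dm}b(w)z_1,\qquad y=Fz_1 .$$

To realize this system, apply the factors of the product to $z_1$ in succession. Let $z$ consist of the signals to which a filter linear in $\theta$ is applied, and let $v$ consist of all products $\theta_kz_i$.

A real factor $b(\pm w)$ needs one component of $z$, namely its input. A conjugate pair of factors equals $b_1^2+b_2^2$, for two real filters $b_1,b_2$ that are linear in $\theta$. It needs three components: its input, and the images of this input under $b_1$ and $b_2$.

There is one real factor for odd $d$, and there are two for even $d$. In both cases, $m_z=1+\lfloor3(d-1)/2\rfloor$. Since $G_{zu}$ is the first unit vector, its defect is as claimed.

The only feedback loop gives $\det(I-G_{zv}P)=1-w^{dm}b(w)$. Well-posedness and stability on $\Theta$ follow as in Appendix I.

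The Taylor series of $H=F/(1-w^{dm}b)$ determines $F$, because $\deg F<dm$. If $F=0$, downward induction gives $\theta=0$. Otherwise, $F/H$ determines $b$. The parametrization is thus injective over $\mathbb C$.

Finally, at the point supplied by Lemma 5, we have $F=\varphi_mw^{d(m-1)}$, and the peak gain from $u$ to $z_1$ is at most $2$. This gives (2) with $L=d^m$. ◇
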